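# Complexity of the Core in Boolean Hedonic Games with Restricted Goals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Boolean hedonic game, each agent describes the coalitions she approves by a propositional goal. A core-stable partition always exists, but the existence of a strict-core-stable one is $\Sigma_2^p$-complete to decide (Peters 2017). We ask which goals are responsible for hardness. For every finite set of connectives, with the constant *true* available, we prove that one of three cases holds. In the first, a strict-core-stable partition always exists and is easy to find. In the second, goals are parity conditions, strict-core existence is equivalent to SAT under randomised reductions, and a core-stable partition is easy to find. In the third, strict-core existence is $\Sigma_2^p$-complete and finding a core-stable partition is NP-hard, both even in games of bounded degree. We also classify strict-core existence for conjunctions and for positively weighted sums of constraints from any finite language, again with *true* available. When goals mention at most two other agents, the strict core is already $\Sigma_2^p$-complete, while a core-stable partition can still be found in polynomial time.

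## 1 Introduction

Imagine dividing people into teams after asking each of them what would make a team acceptable. The answers are likely to be simple: "I need Ann and Bob", "I need Ann or Bob", "anyone but Carl". *Boolean hedonic games* [2] model this situation. Each agent states a propositional *goal* about the members of her coalition, and she cares only about whether it is met.

A partition is in the *core* if no group can break away to the benefit of all its members. It is in the *strict core* if no group can break away to the benefit of some member without harming another. In Boolean games the core is never empty, though finding a partition in it is hard [13]. The strict core can be empty, and Peters [14] proved that deciding whether it is non-empty is $\Sigma_2^p$-complete. He also noted that his goals mention at most five other agents and can be written in 3-DNF or 4-CNF.

The organiser usually gets to design the form on which goals are stated. So we ask: *which kinds of goals make stability hard?*

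The answer cannot be read off from the classical results on satisfiability, because a goal constrains a deviating coalition only when its owner takes part. For the core there is a further difficulty. An agent with a short goal is easy to satisfy, and a single satisfied member stops a coalition from blocking. An algorithm might therefore disable every blocking coalition without being able to find one.

In this paper, we answer the question for every finite set of connectives (Theorem 5). For the existence of the strict core, we also answer it for conjunctions and positively weighted sums over every finite constraint language (Theorem 6). As in [14], every agent is an atom, so an agent can use her own name as the constant *true*. The classifications depend on this convention. The table shows the main cases.

| Goals | Strict core: existence | Core: finding a partition |
|---|---|---|
| at most one other agent mentioned | always exists | polynomial |
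| Horn formulas | NP-complete | polynomial |
| one parity condition each | equivalent to SAT (randomised) | polynomial |
| at most two other agents mentioned | $\Sigma_2^p$-complete | polynomial |
| degree at most a large constant | $\Sigma_2^p$-complete [14] | NP-hard |

Two entries need methods that are unusual for hedonic games. For parity goals, checking strict-core stability contains the problem of detecting an even cycle in a digraph. We solve it by a randomised algebraic algorithm. For bounded degree, we use the PCP theorem and expanders to build blocking coalitions that survive the loss of any small set of agents. This shows that, for a large enough constant degree, it is NP-hard even to find a partition that is not blocked by 99% of the agents together.

## 2 Preliminaries

A *Boolean hedonic game* consists of a finite set $N$ of agents and a *goal* $\phi_i$ for each $i\in N$, which is a formula over the atoms $N$. We identify a set $S\subseteq N$ with the assignment that makes exactly its members true. Agent $i$ *approves* a coalition $S\ni i$ if $S\models\phi_i$. She *mentions* the other agents that occur in $\phi_i$. The game has *degree* at most $\Delta$ if, for each agent, at most $\Delta$ others mention her or are mentioned by her.

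An agent is *happy* in a partition $\pi$ of $N$ if she approves her coalition. A non-empty coalition is *unanimous* if all its members approve it. A coalition *blocks* $\pi$ if it is unanimous and has no happy member. It *weakly blocks* $\pi$ if it is approved by all its happy members and by at least one unhappy member. A partition is *core-stable* if nothing blocks it, and *strict-core-stable* if nothing weakly blocks it. STRICT-CORE-EXISTENCE asks whether a given game has a strict-core-stable partition. By the form of its definition, this problem lies in $\Sigma_2^p$. We call a search problem NP-hard if SAT can be decided in polynomial time with an oracle for it.

For $z\in A\subseteq N$, call $S$ *$(A,z)$-acceptable* if $z\in S$ and all members of $S\cap A$ approve $S$. If $H$ is the set of happy agents, then $\pi$ is weakly blocked exactly when an $(H\cup\{z\},z)$-acceptable coalition exists for some $z\notin H$. The unanimous coalitions are those that are $(N,z)$-acceptable for some $z$.

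We write $\oplus$ for exclusive or. A *parity condition* is an affine function of the atoms over $\mathbb F_2$, and it holds when its value is 1. A Boolean function is *Horn* if its models are closed under intersection, or equivalently if it has a CNF with at most one positive literal per clause. To *remove* agents from a game is to delete them and set their atoms to false in the remaining goals.

We use three observations throughout.

- **(O1)** If every agent who approves some coalition is happy, the partition is strict-core-stable. In a strict-core-stable partition, every agent who belongs to some unanimous coalition of the game is happy.
- **(O2)** If we remove a unanimous coalition $S$, then $S$ together with any core-stable partition of the remaining game is core-stable. In a game without unanimous coalitions, every partition is core-stable.
- **(O3)** If the goals are Horn formulas, we can find an $(A,z)$-acceptable coalition, or determine that none exists, in polynomial time. Indeed, $z\land\bigwedge_{i\in A}(i\to\phi_i)$ can be written as a Horn formula.

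## 3 Related Work

Aziz et al. [2] introduced Boolean hedonic games and showed that their core is non-empty; (O2) is the standard argument for this. Peters [13] proved that finding a core-stable partition is FNP-hard for unrestricted formulas, where even satisfying one agent is hard. He also studied approval lists, intervals and the roommates case. Our Theorem 4 obtains hardness with goals of constant size and bounded degree.

The closest work is that of Peters [14], which builds on Woeginger [22]. It proves $\Sigma_2^p$-completeness for the strict core of Boolean games, and for the core and strict core of sparse symmetric additive games. Our Theorem 2 follows the plan of its Boolean reduction: the partition chooses the existential variables, and a deviating coalition chooses the universal ones. We lower the number of mentioned agents from five to two, which is optimal unless the problem is trivial. Later hardness results, such as those of Ohta et al. [12] and Hanaka et al. [9], restrict the valuations or the underlying graph. Weighted sums of goals are the hedonic coalition nets of Elkind and Wooldridge [5].

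Classification by connectives goes back to Post [15] and Lewis [10], and classification by constraint languages to Schaefer [17]. We know of no earlier classification of either kind for Boolean hedonic games.

If each goal is a single clause, the search for a weakly blocking coalition amounts to SAT instances of maximum deficiency at most one. These are tractable by a result of Fleischner et al. [7]. Our Theorem 1 allows parity conditions in place of literals. Its method is inspired by Valiant's computation of permanents modulo 4 [21] and by the even cycle algorithm of Björklund et al. [3]. The even cycle problem itself was open for two decades before it was solved by Robertson et al. [16] and McCuaig [11]. Its connection with two-colourings, which we use in Proposition 2, is due to Seymour [19]. The pruning argument in Theorem 4 is familiar from fault-tolerant networks [20].

## 4 A Useful Easy Problem

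Our algorithm for parity goals needs to evaluate the following exponentially long sum.

---
**CUBE SUM**

**Instance:** Affine forms $\ell_0,\dots,\ell_m$ in the variables $x_1,\dots,x_m$, over a field of characteristic 2.

**Task:** Compute $\sum_{x\in\{0,1\}^m}\ \ell_0(x)\,\ell_1(x)\cdots\ell_m(x)$.

---

**Proposition 1.** *CUBE SUM can be solved with a number of field operations polynomial in $m$.*

*Proof.* First consider the sum with only $m$ factors,
$$D(\ell_1,\dots,\ell_m)=\sum_{x\in\{0,1\}^m}\ell_1(x)\cdots\ell_m(x).$$
Expand the product. A monomial that omits a variable sums to zero, because its values cancel in pairs. The only monomial of degree at most $m$ that omits no variable is $x_1\cdots x_m$, and it sums to 1. Its coefficient is the permanent of the matrix of linear parts, which equals the determinant in characteristic 2. So $D$ can be computed by Gaussian elimination.

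The linear parts of $m+1$ forms are linearly dependent. After renumbering, we can therefore compute scalars with $\ell_0=c_0+\sum_{v=1}^m c_v\ell_v$. Let $\ell_v'$ be obtained from $\ell_v$ by squaring every coefficient, including the constant one. In characteristic 2, we have $\ell_v(x)^2=\ell_v'(x)$ for all $x\in\{0,1\}^m$. Hence the required sum is
$$c_0\,D(\ell_1,\dots,\ell_m)+\sum_{v=1}^m c_v\,D(\ell_1,\dots,\ell_{v-1},\ell_v',\ell_{v+1},\dots,\ell_m).\qquad\square$$

## 5 Strict Core for Parity Goals

Once we fix an agent who is to gain from a deviation, there remain $|N|-1$ membership variables and at most $|N|$ goals. This surplus of one is what Proposition 1 can handle.

**Theorem 1.** *Consider games in which every goal is given as a disjunction of parity conditions.*

1. *There is a randomised polynomial-time test that always accepts a strict-core-stable partition, and rejects any other partition with probability at least $3/4$.*
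2. *STRICT-CORE-EXISTENCE has a randomised polynomial-time many-one reduction to SAT.*
3. *STRICT-CORE-EXISTENCE is NP-hard, even if every goal is one parity condition on at most three atoms.*

*Proof.* Let $n=|N|$, and let the goal of $i$ be $\bigvee_q P_{iq}$. Take indeterminates $t_{iq}$ and $y_i$. For $z\in A\subseteq N$ and $S\subseteq N$, put
$$M_i(S)=\sum_q t_{iq}P_{iq}(S)\quad\text{for } i\in A,\qquad M_i(S)=1\quad\text{for } i\notin A.$$
A coalition $S\ni z$ is $(A,z)$-acceptable exactly when $M_i(S)\ne0$ in $\mathbb F_2[t]$ for all $i\in S$. Define
$$\Phi_{A,z}=\sum_{S\ni z}M_z(S)\prod_{i\ne z}\bigl(M_i(S)+y_i\cdot[i\notin S]\bigr)\ \in\ \mathbb F_2[t,y],$$
where $[i\notin S]$ is 1 if $i\notin S$ and 0 otherwise.

We claim that $\Phi_{A,z}\neq0$ if and only if an $(A,z)$-acceptable coalition exists. If $S$ is not acceptable, then the factor of some $i\in S$ vanishes. So $\Phi_{A,z}=0$ if no coalition is acceptable. Otherwise, let $T$ be an inclusion-minimal acceptable coalition. Viewing $\Phi_{A,z}$ as a polynomial in $y$, the coefficient of $\prod_{i\notin T}y_i$ is
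$$\sum_{S:\ z\in S\subseteq T}\ \prod_{i\in T}M_i(S).$$
By minimality, the terms with $S\ne T$ vanish. The term with $S=T$ is a product of non-zero polynomials. This proves the claim.

Let $b$ be the least number of the form $2\cdot3^a$ with $2^b\ge4n^22^n$. The polynomial $X^b+X^{b/2}+1$ is irreducible over $\mathbb F_2$, so it gives an explicit field of size $2^b$, where $b=O(n)$. Substitute independent uniformly random field elements for all $t_{iq}$ and $y_i$.

The $n$ factors in $\Phi_{A,z}$ are now affine forms in the $n-1$ membership variables of the agents other than $z$. By Proposition 1, we can evaluate $\Phi_{A,z}$ in polynomial time. Its total degree is at most $n$, so if it is non-zero, it vanishes at our point with probability at most $n/2^b$ [18]. There are at most $n2^n$ pairs $(A,z)$. Hence, with probability at least $3/4$, *none* of the non-zero polynomials $\Phi_{A,z}$ vanishes at our point.

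(1) Accept a partition with happy set $H$ if $\Phi_{H\cup\{z\},z}$ evaluates to zero for every $z\notin H$.

(2) Once the point is chosen, this test is deterministic, and with probability at least $3/4$ it is correct for all partitions simultaneously. Whether it accepts some partition is an NP question, which we translate into a SAT instance.

(3) We reduce from 3-colourability [8]. Given a graph, introduce:

- three agents $c_1,c_2,c_3$, who approve every coalition;
- for each vertex $v$, an agent with goal $c_1\oplus c_2\oplus c_3$;
- for each edge $e=uv$, an agent with goal $u\oplus v$.

The coalitions $\{c_a\}$, $\{v,c_1\}$ and $\{e,u,c_1\}$ are unanimous. By (O1), a partition is strict-core-stable exactly when everyone is happy.

Given a 3-colouring, put each colour class together with its agent $c_a$, and put each edge together with one of its ends. Then everyone is happy. Conversely, if everyone is happy, colour $v$ by the least $a$ such that $c_a$ is in her coalition. The ends of an edge lie in different coalitions, so they receive different colours. $\square$

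By part 2, the problem lies in AM. It is therefore not $\Sigma_2^p$-hard unless the polynomial hierarchy collapses [4]. Removing the randomness may be difficult, as the next result suggests.

**Proposition 2.** *Detecting a directed cycle of even length reduces in deterministic polynomial time to checking strict-core stability in games where every goal is one parity condition.*

*Proof.* We treat each strong component that contains a cycle separately. Give every arc the length $1\in\mathbb F_2$. Replace each vertex having out-arcs $e_1,\dots,e_k$ by a path $v_0\to\dots\to v_k$ of arcs of length 0, where all in-arcs enter $v_0$ and $e_q$ leaves $v_q$. This preserves strong connectivity and the parities of cycles. All out-degrees are now at most 2, and some vertex $z$ has out-degree 1.

Consider labellings $c$ of the vertices by $\mathbb F_2$ with $c(z)=0$. Call an arc $uv$ *tight* if its length is $c(u)+c(v)$, and call $c$ *good* if every vertex has a tight out-arc. Following tight arcs of a good labelling leads to an even cycle. Conversely, given an even cycle, choose its arcs and one out-arc at each other vertex so that all chosen paths lead to the cycle. Some labelling makes all chosen arcs tight, and this labelling is good.

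Fix a spanning tree directed towards $z$. Associate with $c$ the set $S$ consisting of $z$ and all vertices whose tree arc is not tight. This is a bijection between labellings and vertex sets containing $z$. Each label $c(v)$ is an affine function of $S$, obtained by summing along the tree path from $v$. Let $P_v$ be the parity condition that the non-tree out-arc of $v$ is tight, with $P_v=0$ if there is no such arc. Then $c$ is good exactly when $P_v(S)=1$ for all $v\in S$.

Give $z$ the goal $P_z$. Give each $v\ne z$ the goal $P_v\oplus h_v$, where $h_v$ is a new agent with goal $\lnot z$. Pair $v$ with $h_v$ if $P_v(\{v\})=0$, and leave all other agents alone. Everyone except possibly $z$ is happy. If $z$ is happy too, then $S=\{z\}$ gives a good labelling. Otherwise, a weakly blocking coalition must contain $z$ and hence no $h_v$. The weakly blocking coalitions are then exactly the sets that give good labellings. $\square$

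## 6 Strict Core for Short Goals

Theorem 1 covers the goals $j$, $\lnot j$, $j\lor k$ and $j\oplus k$. Adding $j\land k$ restores the full hardness of the problem.

**Theorem 2.** *Fix $\circ\in\{\lor,\oplus\}$. STRICT-CORE-EXISTENCE is $\Sigma_2^p$-complete for games in which every goal has the form $j$, $\lnot j$, $j\land k$ or $j\circ k$. This holds even if every agent is mentioned by at most four others.*

*Proof.* By [14, Proposition 1], after negating the matrix of the formula, the following problem is $\Sigma_2^p$-hard. We are given a CNF formula $\psi(x,y)$ in which each $x$-literal occurs once and each $y$-literal at most twice. The question is whether some assignment $\alpha$ to $x$ makes $\psi(\alpha,y)$ unsatisfiable.

For each literal $\ell$, create a *token* agent, also called $\ell$. Write $\bar\ell$ for the complementary token. For each $x$-literal $\ell$, create a *selector* $s_\ell$. Reading the literals of $\psi$ as tokens, we obtain a negation-free formula
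$$\theta=\psi\land\bigwedge_{\ell}s_\ell,$$
where the conjunction runs over all $x$-literals. Write $\theta$ as a binary tree with root $r$. Let $\theta_u$ be the subformula at node $u$, and let $u0,u1$ be the children of an inner node $u$. The remaining agents are:

- a *guard* $g_u$ and a *helper* $h_u$ for every node $u$;
- a *gate* $a_u$ for every inner node $u$;
- two agents $p$ and $w$.

For a leaf $u$, let $a_u$ denote the token or selector that labels it. Let $g_u^\uparrow$ be the guard of the parent of $u$, with $g_r^\uparrow=p$. The goals are:

- $\ell:\ \lnot\bar\ell$
- $s_\ell:\ s_{\bar\ell}\land\ell$
- $a_u:\ g_{u0}\land g_{u1}$ at an $\land$-node, and $g_{u0}\circ g_{u1}$ at an $\lor$-node
- $g_u:\ h_u\circ a_u$
- $h_u:\ \lnot g_u^\uparrow$
- $p:\ g_r$
- $w:\ g_r\land h_r$

Four agents mention $g_r$, and at most three mention any other agent. We show that a strict-core-stable partition exists if and only if some $\psi(\alpha,y)$ is unsatisfiable.

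$\Longleftarrow$: Let $\psi(\alpha,y)$ be unsatisfiable. Form $\pi$ from the following coalitions, leaving all other agents alone:

- $\{s_\ell,s_{\bar\ell},\ell\}$ for each $x$-literal $\ell$ that is true under $\alpha$;
- $\{a_u,g_{u0},h_{u0},g_{u1},h_{u1}\}$ for each $\land$-node $u$;
- $\{a_u,g_{u0},h_{u0}\}$ and $\{g_{u1},h_{u1}\}$ for each $\lor$-node $u$;
- $\{w,g_r,h_r\}$.

Every $g_u$ is with $h_u$ and apart from $a_u$, and every $h_u$ is apart from $g_u^\uparrow$. The only unhappy agents are $p$ and the selectors of false literals.

Suppose $S$ weakly blocks $\pi$. Tokens are happy, so $S$ contains no complementary tokens. If $\ell$ is true and $s_\ell\in S$, then $\ell\in S$, since $s_\ell$ is happy. The selector $s_{\bar\ell}$ needs both $s_\ell$ and $\bar\ell$, so she cannot approve $S$. The agent who gains must therefore be $p$, and so $p,g_r\in S$.

We show by induction from the leaves that $g_u,g_u^\uparrow\in S$ implies $S\models\theta_u$. Since $g_u^\uparrow\in S$, the happy agent $h_u$ is not in $S$. Since $g_u$ approves $S$, it follows that $a_u\in S$. For a leaf, this is the claim. At an inner node, $a_u$ approves $S$. So $S$ contains both child guards at an $\land$-node, and at least one at an $\lor$-node. The induction hypothesis applies to these children because $g_u\in S$.

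Thus $S\models\theta$. In particular, $S$ contains all selectors, hence all true $x$-literals and no false ones. Its $y$-literals are consistent, and it contains a literal of every clause. This contradicts the unsatisfiability of $\psi(\alpha,y)$.

$\Longrightarrow$: Let $\pi$ be strict-core-stable. The coalitions $\{\ell\}$ and $\{w,g_r,h_r\}$ are unanimous, so their members are happy by (O1). Hence $g_r$ is with $h_r$, who is apart from $p$. So $p$ is unhappy. Also, $s_\ell$ and $s_{\bar\ell}$ are not both happy, since that would put $\ell$ and $\bar\ell$ together. We can therefore choose $\alpha$ so that every literal with a happy selector is true.

Suppose $\psi(\alpha,\beta)$ holds for some $\beta$. The set $S_0$ of all true tokens and all selectors satisfies $\theta$. Mark the root. Going down the tree, mark both children of each marked $\land$-node. At each marked $\lor$-node, mark exactly one child, choosing one whose subformula is satisfied by $S_0$. Let
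$$S=S_0\cup\{p\}\cup\{g_u,a_u: u\text{ marked}\}.$$
The labels of marked leaves already lie in $S_0$, and $S$ contains no helper. So all members approve $S$, except for the selectors of false literals, who are unhappy in $\pi$. Since $p$ gains, $S$ weakly blocks $\pi$. This contradiction shows that $\psi(\alpha,y)$ is unsatisfiable. $\square$

Two mentions are necessary.

**Proposition 3.** *If every agent mentions at most one other agent, a strict-core-stable partition exists and can be found in polynomial time.*

*Proof.* Given that its owner is present, each goal is equivalent to a constant, to $j$, or to $\lnot j$, for some other agent $j$. Draw an arc $i\to j$ whenever $i$ has goal $j$. An agent $h$ with goal $\lnot e$ has no out-arc, so her weak component is a tree directed towards her. If $e$ lies in that tree, delete the arc leaving $e$. At most one arc is deleted from each component. Let $\pi$ consist of the resulting weak components.

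An unhappy agent who approves some coalition must be such an $e$. Suppose she approves a weakly blocking coalition. All later agents on her original path to $h$ are happy, so the coalition contains that whole path. But then the happy member $h$ does not approve it. $\square$

## 7 Core for Short Goals

We turn to finding a core-stable partition. With two mentions, it is hard to tell whether a unanimous coalition exists. Nevertheless, we can always either find one or disable them all.

**Theorem 3.** *If every agent mentions at most two other agents, a core-stable partition can be found in polynomial time. Checking whether a given partition of such a game is core-stable is coNP-complete.*

*Proof.* We give a procedure that returns either a unanimous coalition or a core-stable partition. By (O2), at most $|N|$ calls suffice.

Set each agent's own atom to true in her goal. Call her a *chooser* if the result is equivalent to $j\lor k$ or $j\oplus k$ for distinct $j,k$. All other functions of at most two variables are Horn, since closure under intersection can fail only if $(1,0)$ and $(0,1)$ are models and $(0,0)$ is not. Draw arcs from each chooser to her two agents.

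If there is a directed cycle, take a shortest one. Each of its members has exactly one out-neighbour on the cycle, because a second would give a shorter cycle. So the cycle is a unanimous coalition.

Otherwise, process the choosers in reverse topological order, adding a chooser to an initially empty set $K$ if neither of her out-neighbours is in $K$. Form $\pi$ by starting a separate coalition for each agent outside $K$, and letting each member of $K$ join one of her two out-neighbours. Both out-neighbours are outside $K$, so they lie in different coalitions. Hence all members of $K$ are happy.

Now consider the game with $K$ removed. Each remaining chooser has lost an out-neighbour, so all goals are Horn. By (O3), we can search this game for a unanimous coalition. If we find one, we return it. If there is none, then every unanimous coalition meets $K$, and $\pi$ is core-stable.

For the second statement, a blocking coalition certifies instability. For hardness, write a CNF formula $\psi$ with at least two clauses as a binary tree over tokens, with root $r$ and with agents $a_u$ as in Theorem 2. Give each gate the goal $a_{u0}\land a_{u1}$ or $a_{u0}\lor a_{u1}$, according to its node. Give each token $\ell$ the goal $a_r\land\lnot\bar\ell$. Nobody is happy in the partition into singletons.

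Descending the tree from any member of a unanimous coalition, we reach a token in it. So the coalition contains $a_r$, and its tokens are consistent and satisfy $\psi$. Conversely, the true tokens and true gates of a satisfying assignment form a unanimous coalition. Thus the partition into singletons is core-stable exactly when $\psi$ is unsatisfiable. $\square$

For larger constant degree, this strategy fails. We use two known results.

**Gap satisfiability** [6, Proposition 2.1.2]. There is a rational $\delta\in(0,1)$ for which the following is NP-hard. Given a CNF formula with exactly three literals per clause and exactly five occurrences of each variable, distinguish the case that it is satisfiable from the case that no assignment satisfies more than a $1-\delta$ fraction of its clauses.

**Expanders** [1, Section 21.3]. For every $\lambda>0$ there is a $k$ such that, given $m$, one can construct in time polynomial in $m$ a $k$-regular multigraph on $\{1,\dots,m\}$ whose normalised adjacency matrix has norm at most $\lambda$ on the vectors with coordinate sum zero.

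**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is a constant $\Delta$ such that the following is NP-hard: given a Boolean hedonic game of degree at most $\Delta$, find a partition that has no blocking coalition of size at least $(1-\varepsilon)|N|$. In particular, finding a core-stable partition is NP-hard for games of some constant degree.*

*Proof.* We may assume that $\varepsilon$ is rational. Take a gap instance with $n$ variables and $m=5n/3$ clauses, both numbered from 1. Put
$$r=\lceil2/\varepsilon\rceil,\qquad \eta=\frac{\varepsilon\delta}{200r},\qquad h=\lceil3r\eta m\rceil.$$
Small instances can be solved directly, so assume $m\ge200/(\varepsilon\delta)$. Then $h\le\varepsilon\delta m/50$, which gives
$$10h\le\delta m/4\qquad\text{and}\qquad 2h\le\varepsilon n/2.$$

Take an expander on $\{1,\dots,m\}$ with $16\lambda^2/\delta^2\le\eta$. For a set $W$ of vertices, let $p_W(i)$ be the fraction of the $k$ neighbours of $i$ that lie in $W$, counted with multiplicity. Applying the norm bound to the centred indicator vector of $W$ gives $\sum_i(p_W(i)-|W|/m)^2\le\lambda^2|W|$. Therefore
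$$\bigl|\{\,i: p_W(i)\ge|W|/m+\delta/4\,\}\bigr|\ \le\ \eta|W|.\tag{$*$}$$

For each variable $x_i$, create a *group* of $r$ agents: the literals $x_i$ and $\bar x_i$, and $r-2$ further agents. A coalition $S$ *certifies* a clause if, for some literal $\ell$ of the clause, $\ell\in S$ and $\bar\ell\notin S$. Let $W(S)\subseteq\{1,\dots,m\}$ be the set of certified clauses. Since $i\le n\le m$, the index $i$ is also a vertex of the expander. All agents of group $i$ have the goal
$$p_{W(S)}(i)\ \ge\ 1-\delta/2.$$
This goal depends on at most $6k$ atoms, so it has a formula of constant size. Each agent is mentioned by at most $5kr$ others. We take $\Delta=6k+5kr$.

Let $\pi$ be a partition with no blocking coalition of size at least $(1-\varepsilon)rn$. We show that the formula is satisfiable if and only if more than $3r\eta m$ agents are happy in $\pi$.

$\Longleftarrow$: Suppose the formula is not satisfiable. The clauses certified by one coalition can be satisfied simultaneously, so $|W(S)|\le(1-\delta)m$ for every $S$. By $(*)$, the coalition $S$ meets the goals of at most $\eta|W(S)|$ groups. A clause has three literals, so at most three coalitions of $\pi$ certify it. The number of happy agents is thus at most
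$$\sum_{S\in\pi}r\eta|W(S)|\le3r\eta m.$$

$\Longrightarrow$: Fix a satisfying assignment, and suppose that at most $3r\eta m$ agents are happy. For a set $I$ of groups, let $S(I)$ consist of all their agents except the false literals. The set $W(S(I))$ can only shrink as $I$ shrinks. Start with $I$ being the set of groups that have no happy agent; this excludes at most $h$ groups. While $S(I)$ fails the goal of some group in $I$, delete one such group.

Suppose this process makes $h$ deletions, and let $Y$ be the set of clauses not certified just after the $h$-th deletion. At that moment at most $2h$ groups are missing. Every clause in $Y$ contains a variable of a missing group, so $|Y|\le10h\le\delta m/4$. Each of the $h$ deleted groups $i$ has
$$p_Y(i)>\delta/2\ge|Y|/m+\delta/4.$$
By $(*)$, we get $h\le\eta|Y|\le10\eta h<h$, which is impossible.

So the process stops with $|I|>n-2h$. The coalition $S(I)$ is then unanimous and has no happy member. Its size is at least
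$$(r-1)(n-2h)\ge(1-\varepsilon/2)^2rn\ge(1-\varepsilon)rn,$$
contrary to the choice of $\pi$. $\square$

## 8 Core and Strict Core for Arbitrary Goal Languages

We now assemble the classifications. Let $B$ be a finite set of Boolean functions, which we call *connectives*. A *$B$-game* is a game whose goals are built from atoms using these connectives. A function is *1-preserving* if it is true when all its arguments are true.

**Theorem 5.** *Let $B$ be a finite set of connectives, and allow each goal to use its owner's atom.*

1. *Suppose that all connectives are 1-preserving, or all are monotone, or all depend on at most one argument. Then every $B$-game has a strict-core-stable partition, which can be found in polynomial time.*
2. *Otherwise, suppose that all connectives are affine over $\mathbb F_2$. Then STRICT-CORE-EXISTENCE for $B$-games is NP-hard and has a randomised reduction to SAT. A core-stable partition can be found in deterministic polynomial time.*
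3. *In all other cases, STRICT-CORE-EXISTENCE for $B$-games is $\Sigma_2^p$-complete, and finding a core-stable partition is NP-hard. Both statements hold for games of some constant degree.*

*Proof.* (1) Each of the three properties passes from connectives to formulas. Under the first two, the grand coalition meets every satisfiable goal, and (O1) applies. Under the third, every goal simplifies to a constant or a literal, and Proposition 3 applies.

For the remaining cases we use the substitutions from Post's completeness criterion [15]. The owner's atom provides the constant 1. Applying a connective that is not 1-preserving to it provides the constant 0. Some connective is not monotone, and fixing all but one of its arguments suitably gives negation.

(2) Some affine connective depends on at least two arguments. Fixing all but two of these, together with any arguments it ignores, and negating if necessary gives $j\oplus k$. So the goals of Theorem 1(3) can be expressed. In the other direction, every goal of a $B$-game is a parity condition. Its coefficients can be found by evaluating it on the empty set and on singletons, so Theorem 1(2) applies.

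To find a core-stable partition, use (O2). If an agent approves her singleton, that coalition is unanimous. Otherwise, each goal $\phi_i$ asks for an odd number of members of some set $D_i\subseteq N\setminus\{i\}$. Draw arcs from $i$ to all members of $D_i$. A shortest directed cycle is unanimous, since each member has exactly one out-neighbour on it. If there is no cycle, there is no unanimous coalition, since every member of one needs an out-neighbour in it.

(3) Write a non-affine connective as a multilinear polynomial over $\mathbb F_2$. Among its monomials of degree at least 2, take one of least degree. Set the variables outside this monomial to 0, and all but two of its variables to 1. The result is $jk+aj+bk+c$ for some constants $a,b,c$, which equals $(j+b)(k+a)$ up to an additive constant. Together with negation, this gives $j\land k$.

Hence every Boolean function has a fixed $B$-formula in its arguments and the owner's atom. Theorems 2 and 4 (with $\varepsilon=1/2$) use goals of bounded arity, so their games translate into $B$-games in polynomial time, without raising the degree. $\square$

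Next, let $\Gamma$ be a finite set of Boolean functions. A *$\Gamma$-constraint* is an expression $f(j_1,\dots,j_k)$ with $f\in\Gamma$. The agents $j_1,\dots,j_k$ may repeat and may include the owner of the constraint.

In a *conjunctive $\Gamma$-game*, every goal is a conjunction of $\Gamma$-constraints. In a *weighted $\Gamma$-game*, each agent lists $\Gamma$-constraints with positive integer weights, and her utility is the total weight of those her coalition satisfies. In such a game, a non-empty coalition blocks if all its members gain utility. It weakly blocks if some member gains and none loses.

A function is *antitone* if changing an argument from 0 to 1 never changes its value from 0 to 1. Call $\Gamma$ *harmless* if all its satisfiable functions are 1-preserving, or if all its functions are antitone.

**Theorem 6.** *Let $\Gamma$ be a finite set of Boolean functions, with constraints as just defined.*

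1. *If $\Gamma$ is harmless, every conjunctive or weighted $\Gamma$-game has a strict-core-stable partition.*
2. *If $\Gamma$ is not harmless, STRICT-CORE-EXISTENCE for conjunctive $\Gamma$-games is NP-complete when all functions in $\Gamma$ are Horn, and $\Sigma_2^p$-complete otherwise.*
3. *If $\Gamma$ is not harmless, then for weighted $\Gamma$-games the existence of a core-stable partition and the existence of a strict-core-stable partition are both $\Sigma_2^p$-complete.*

*Proof.* (1) If all satisfiable functions are 1-preserving, the grand coalition is a best coalition for every agent. If all functions are antitone, her singleton is.

Assume from now on that $\Gamma$ is not harmless. We first show that constraints may use the constant 0 without affecting the complexity. Given a game that uses it, add for each agent $i$ an agent $d_i$ whose only constraint is $\lnot i$. Replace 0 by $d_i$ in the constraints of $i$. To express $\lnot i$, take a satisfiable $f\in\Gamma$ that is not 1-preserving, and a model of $f$. Put the owner $d_i$ in the positions where this model is 1, and put $i$ in the others.

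The two games are equivalent for both the core and the strict core. Take a stable partition of the old game and add the $d_i$ as singletons. No $d_i$ can gain, and no weakly blocking coalition contains both $i$ and $d_i$. So the old agents of a (weakly) blocking coalition would (weakly) block in the old game. Conversely, a stable partition of the new game keeps each $d_i$ apart from $i$, since otherwise $\{d_i\}$ blocks. Deleting the new agents therefore preserves all other utilities, and gives a stable partition of the old game.

With both constants available, a function that is not antitone yields the constraint $j$. So all literals can be expressed.

(2) Suppose some $f\in\Gamma$ has models $X$ and $Y$ such that $X\cap Y$ is not a model. Substitute 1 on $X\cap Y$, the atom $j$ on $X\setminus Y$, the atom $k$ on $Y\setminus X$, and 0 elsewhere. The result is false at $(0,0)$ and true at $(1,0)$ and $(0,1)$. So it is $j\lor k$ or $j\oplus k$, and Theorem 2 applies.

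If all functions are Horn, (O3) lets us check a guessed partition, so the problem is in NP. For hardness, we reduce from the NP-complete problem of deciding whether a loopless digraph has a *kernel* [8, GT57]. A kernel is an independent set that contains an out-neighbour of every vertex outside it. For each vertex $v$, create an agent $t_v$ who approves everything, and an agent $v$ with goal
$$t_v\land\bigwedge_{u:\ v\to u}(u\land\lnot t_u).$$

Given a kernel $K$, put all vertices together with $\{t_v:v\in K\}$, and leave the other agents alone. The happy vertices are exactly those in $K$. Any $v\notin K$ has an out-neighbour $u\in K$. A coalition approved by $v$ contains $u$ but not $t_u$, so $u$ would lose. The partition is thus strict-core-stable.

Conversely, let $K$ be the set of happy vertices in a strict-core-stable partition. If $v\in K$ and $v\to u$, then $u$ is apart from $t_u$, so $u\notin K$. If some $v\notin K$ had no out-neighbour in $K$, then $v$, $t_v$ and the out-neighbours of $v$ would weakly block. So $K$ is a kernel.

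(3) Both problems are in $\Sigma_2^p$, as utilities can be computed in polynomial time. By [14, Theorem 2], both are $\Sigma_2^p$-hard for additive games, where $i$ has utility $\sum_{j\in S}v_i(j)$ for given integers $v_i(j)$. Represent a positive value $v_i(j)$ by the constraint $j$ with weight $v_i(j)$, and a negative value by $\lnot j$ with weight $|v_i(j)|$. This changes each agent's utility only by a constant. $\square$

In particular, the strict core is $\Sigma_2^p$-complete when goals are 2-CNF formulas, and when they are systems of linear equations over $\mathbb F_2$, although satisfiability is easy for both.

## 9 Conclusions and Open Problems

With each agent's own atom available, we have classified strict-core existence for all finite sets of connectives and all finite constraint languages. Apart from the languages that guarantee stability, only parity goals and Horn goals escape our $\Sigma_2^p$-hardness proofs in these classifications. For both, the problem can be handed to a single call of a SAT solver, using randomness in the parity case. For connectives, the same boundary determines whether a core-stable partition can be found efficiently, assuming $\mathrm{P}\ne\mathrm{NP}$.

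We have not shown that STRICT-CORE-EXISTENCE for parity goals lies in NP. A deterministic stability test would establish this, and by Proposition 2 it would also solve the even cycle problem.

The degree in Theorem 4 is large, while Theorem 3 covers only two mentions. Can a core-stable partition be found efficiently when every agent mentions three others? The search problem also remains to be classified for conjunctive games, where goals in 2-CNF are a natural first case.
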